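# A Sharp Limit on Computing Smith Multipliers of Low Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degrees of the unimodular matrices $V$, $E$ that bring a regular matrix polynomial to Smith form through $AV=ED$. Let $\beta\ge1$ be the difference in degree between the last and first invariant factors. Over $\mathbb Q$, if such a pair exists with degrees at most $(\nu,\varepsilon)$, then one with degrees at most $(\nu,\varepsilon+\beta-1)$ can be found in polynomial time. We show that for every $\beta\ge3$, no polynomial-time algorithm guarantees a smaller excess. The proof encodes an arbitrary system of polynomial equations in a matrix that has linear multipliers if the system is solvable, and none of degrees at most $(1,\beta-1)$ otherwise. Minimizing both degrees is therefore as hard as Hilbert's tenth problem over the ground field.

**Keywords:** matrix polynomial, Smith form, unimodular multipliers, lower bounds, Hilbert's tenth problem

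**AMS subject classifications.** 68W30, 15A21, 68Q17, 11U05

## 1. Introduction

A canonical form is unique, but the transformations that produce it seldom are, and some are much easier to use than others. For a regular $n\times n$ matrix polynomial over a field $K$, the reduction to Smith form can be written

$$A(\lambda)V(\lambda)=E(\lambda)D(\lambda),\qquad D=\operatorname{diag}[d_1,\dots,d_n],\tag{1}$$

with $V$ and $E$ unimodular and $d_1\mid\cdots\mid d_n$ monic.

The degrees of $V$ and $E$ have a direct meaning for differential equations. The substitutions $x=V(d/dt)\,y$ and $f=E(d/dt)\,g$ turn $A(d/dt)\,x=f$ into the scalar equations $d_i(d/dt)\,y_i=g_i$, and the two degrees count the derivatives that these substitutions take. One would like both to be small.

Over $\mathbb Q$, Kaltofen, Krishnamoorthy and Saunders [9] computed $D$ in polynomial time. Multipliers were obtained by Storjohann and Labahn [14] with a Las Vegas method, and by Villard [15] deterministically. Wilkening and Yu [16] compute the pair $(V,E)$ from local Smith forms. When $\det A$ is a power of $\lambda$ up to a constant, and the longest Jordan chain has length $\beta\ge1$, their local algorithm gives

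$$\deg V\le\beta-1,\qquad \deg E\le\deg A.\tag{2}$$

The first bound is a loop invariant in [16, Section 3.1], which holds column by column and implies the second. Birmpilis, Labahn and Storjohann [3] bound the entries of the corresponding pair for integer matrices. None of these bounds adapts to an input that happens to have much smaller multipliers.

For one-sided normal forms of polynomial matrices, minimal multipliers can be computed efficiently; see Beckermann, Labahn and Villard [1]. Over $\mathbb Z$, Majewski and Havas [12] showed that finding the smallest extended GCD multipliers is NP-hard. The closest hardness results over fields concern other problems. Fu [7] proved that pole placement by static output feedback is NP-hard, and Buss, Frandsen and Shallit [4] reduced the solution of polynomial systems to rank minimization. We know of no earlier hardness result for the degrees of Smith multipliers.

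In Section 3 we fix integers $1\le\nu<\varepsilon$ and encode any system of polynomial equations in a matrix $A$ whose only finite eigenvalue is $0$ and whose longest Jordan chain has length $\beta=\nu+\varepsilon$. If the system is solvable, (1) holds with $V$ and $E$ linear. Conversely, any pair with $\deg V\le\nu$ and $\deg E\le\varepsilon$ reveals a solution.

In Section 4 we match this example with an algorithm. For a rational matrix that has linear multipliers and satisfies $\deg d_n-\deg d_1=\beta\ge3$, degrees $(1,\beta)$ can be reached in polynomial time. Degrees $(1,\beta-1)$ can require $2^{N^c}$ bits of output on an input of $N$ bits, for a constant $c>0$. It also follows that no polynomial-time algorithm can halve both bounds in (2), even when linear multipliers exist. These statements are unconditional. By the recently announced undecidability of Hilbert's tenth problem over $\mathbb Q$ [2, 13], the least value of $\max(\deg V,\deg E)$ over $\mathbb Q$ is not computable at all. Appendix A proves that exact minimization is equally hard for the factorizations $UAV=D$ and $A=EDF$, in characteristic other than 2.

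One purpose of [16] was to avoid eigenvalues that cannot be written in radicals. Our example shows that such numbers can return when multipliers of low degree are required, even for an integer matrix whose only finite eigenvalue is zero.

## 2. Preliminaries

This section fixes notation and lists the known results that we use. We write $R=K[\lambda]$. The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. The degree of a matrix is the largest degree of an entry. Running times and lengths are measured in bits, with polynomials stored densely.

### 2.1. Smith Pairs

Let $A\in R^{n\times n}$ be regular, meaning that $\det A\ne0$. Its Smith form $D$ is unique and does not change when $K$ is enlarged.

**Definition 1.** A *Smith pair* for $A$ over a field $L\supseteq K$ is a pair $(V,E)$ of unimodular matrices over $L[\lambda]$ satisfying (1). It has *degrees at most* $(\nu,\varepsilon)$ if $\deg V\le\nu$ and $\deg E\le\varepsilon$. It is *linear* if it has degrees at most $(1,1)$. The *spread* of $A$ is $\beta=\deg d_n-\deg d_1$.

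When $d_1=1$ and $d_n$ is a power of $\lambda$, the spread is the length of the longest Jordan chain.

The roles of $V$ and $E$ can be exchanged. The matrix $A^*=d_nA^{-1}$ is polynomial, and (1) is equivalent to

$$A^*E=V\,(d_nD^{-1}).\tag{3}$$

After the order of the columns is reversed, this says that $(E,V)$ is a Smith pair for $A^*$. The matrices $A$ and $A^*$ have the same spread.

### 2.2. Hermite Forms and Independent Selections

Every regular $B\in R^{n\times n}$ factors as $B=VH$, where $V$ is unimodular and $H$ is in Hermite form. This means that $H$ is lower triangular with monic diagonal, and that $\deg H_{ji}<\deg H_{ii}$ for $j>i$.

Over $\mathbb Q$, Hermite forms [9, 10], Smith forms with multipliers [15], and factorizations into irreducible polynomials [11] can be computed in deterministic polynomial time.

We also need a case of Edmonds' matroid intersection algorithm [5]. Given $n$ finite lists of vectors, it either selects one vector from each list so that the selected vectors are linearly independent, or finds that this is impossible. Its cost is polynomial and includes polynomially many tests of linear independence. Over $\mathbb Q[\lambda]/(p)$, with $p$ irreducible, each test is a rational rank computation once $\lambda$ is replaced by the companion matrix of $p$.

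### 2.3. Quadratic Systems

**Definition 2.** A *quadratic system* $\Sigma$ over $K$ is a finite list of quadratic forms $\sum_{i\le j}q_{ij}\zeta_i\zeta_j$ in $\zeta_1,\dots,\zeta_r$. A *solution* in $L\supseteq K$ is a common zero $\zeta\in L^r$ with $\zeta_r=1$.

Any system of polynomial equations can be put in this form in polynomial time, by naming intermediate products and homogenizing.

Let $\mathcal Z$ be the space of symmetric $r\times r$ matrices $Z$ with $\sum_{i\le j}q_{ij}Z_{ij}=0$ for every form in $\Sigma$. We use the same symbol for a vector space and its extension of scalars to $L$. Then

$$\zeta\text{ is a solution}\iff \zeta_r=1\ \text{ and }\ \zeta\zeta^T\in\mathcal Z.\tag{4}$$

Replacing equations by a rank condition on a linear space of matrices is a standard device; compare [4].

## 3. A Construction of Matrices with Hard Multipliers

We now prove the main result.

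**Theorem 3.** *Let $1\le\nu<\varepsilon$ be integers, put $\beta=\nu+\varepsilon$, and let $\Sigma$ be a quadratic system in $r$ variables over a field $K$. There is a matrix $A\in R^{n\times n}$ with $n=O(\beta r^4)$, $\deg A\le2\varepsilon+1$, and Smith form*

$$D=\operatorname{diag}[\,I,\ \lambda^{\varepsilon}I_2,\ \lambda^{\beta}I\,],$$

*such that the following are equivalent for every field $L\supseteq K$:*

1. *$\Sigma$ has a solution in $L$.*
2. *$A$ has a linear Smith pair over $L$.*
3. *$A$ has a Smith pair over $L$ of degrees at most $(\nu,\varepsilon)$.*

*If $K$ is $\mathbb Q$ or a fixed finite field, $A$ can be computed in time polynomial in $\beta$ and the length of $\Sigma$. For these fields, a solution can be computed in polynomial time from any pair over $K$ as in condition 3. If $K=\mathbb Q$, the coefficients of $A$ can be taken to be integers.*

The proof has three steps:

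- Step 1. Construct a $2\times k$ matrix polynomial $X$ such that $\Sigma$ is solvable exactly when $XC$ is unimodular for some $k\times2$ matrix $C$ of low degree.
- Step 2. Construct $A$ so that each constant $C$ of this kind gives a linear Smith pair.
- Step 3. Show that every Smith pair of degrees at most $(\nu,\varepsilon)$ contains such a $C$ as a submatrix of $E$.

### 3.1. From Equations to a Determinant (Step 1)

Let $\xi$ and $\eta$ be indeterminates. For $Z\in\mathcal Z$, put

$$[Z]=\sum_{i,j=1}^rZ_{ij}\,\xi^i\eta^{r+j}-Z_{rr}.$$

Define two spaces of polynomials,

$$\mathcal F=\operatorname{span}\{\xi,\dots,\xi^r\}+\{[Z]:Z\in\mathcal Z\},\qquad
\mathcal G=\operatorname{span}\{1,\eta^{r+1},\dots,\eta^{2r}\}.$$

Let $\widetilde X(\xi,\eta)$ be the $2\times k$ matrix whose columns are $(f;0)$, for $f$ in a basis of $\mathcal F$, and $(0;g)$, for $g$ in a basis of $\mathcal G$. Over $\mathbb Q$ we choose bases with integer coefficients. As $C$ ranges over the constant $k\times2$ matrices, we obtain exactly the matrices

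$$\widetilde XC=\begin{pmatrix}f&f'\\ g&g'\end{pmatrix},\qquad f,f'\in\mathcal F,\quad g,g'\in\mathcal G.\tag{5}$$

We pass to one variable by Kronecker substitution:

$$X(\lambda)=\widetilde X\big(\lambda^{2\nu(4r+1)},\lambda^{2\nu}\big).\tag{6}$$

Thus $k=O(r^2)$ and $\deg X=O(\nu r^2)$.

**Proposition 4.** *If $\Sigma$ has a solution in $L$, then $\det(XC)=1$ for some $C\in L^{k\times2}$. Conversely, if $C\in L[\lambda]^{k\times2}$ has degree less than $\nu$ and $XC$ is unimodular, then $C(0)$ determines a solution in $L$.*

*Proof.* Given a solution $\zeta$, take

$$f=\sum_i\zeta_i\xi^i,\qquad g=1,\qquad g'=\sum_j\zeta_j\eta^{r+j},\qquad f'=[\zeta\zeta^T]=fg'-1$$

in (5). The determinant is $1$.

For the converse, the polynomial $\det\big(\widetilde X(\xi,\eta)C(\lambda)\big)$ has degree less than $2\nu$ in $\lambda$ and at most $4r$ in $\eta$. The substitution (6) sends distinct monomials within these bounds to distinct powers of $\lambda$. Hence this polynomial is already a nonzero constant before the substitution. Setting $\lambda=0$ gives a matrix (5) whose determinant is a nonzero constant.

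At $\xi=0$ both $f$ and $f'$ become constants, so $1$ is an $L$-linear combination of $g$ and $g'$. After an invertible constant column transformation, we may assume that $g=1$ and $g'=\sum_j\psi_j\eta^{r+j}$. Write $f=\sum_i\phi_i\xi^i+[Y]$ and $f'=\sum_i\phi'_i\xi^i+[Z]$, with $Y,Z\in\mathcal Z$. For some constant $\gamma\ne0$,

$$\Big(\sum_i\phi_i\xi^i+[Y]\Big)g'=\gamma+\sum_i\phi_i'\xi^i+[Z].$$

The constant terms give $Z_{rr}=\gamma$. Each monomial of $[Y]g'$ is either free of $\xi$ or has degree at least $2r+2$ in $\eta$. The coefficients of $\xi^i\eta^{r+j}$, for $1\le i,j\le r$, therefore give $Z_{ij}=\phi_i\psi_j$.

So $Z$ is symmetric of rank one, with $Z_{rr}\ne0$. It follows that $Z=Z_{rr}\zeta\zeta^T$, where $\zeta_i=Z_{ir}/Z_{rr}$. By (4), $\zeta$ is a solution. ∎

### 3.2. Construction of the Matrix Polynomial (Step 2)

Write $X=\sum_tX_t\lambda^t$, where $t$ runs from $0$ to $\deg X$. Set $m=\deg X+\varepsilon+1$ and $n=2k(m+1)+4$. We divide a vector of length $n$ into blocks,

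$$z=(w_0;\dots;w_m;\ y;\ x;\ u_0;\dots;u_m),$$

where each $w_t$ and $u_t$ has length $k$, and $x$ and $y$ have length 2. The blocks of a second vector $\hat z$ carry hats. Let $D$ be the diagonal matrix that fixes the $w_t$ and $y$, multiplies $x$ by $\lambda^\varepsilon$, and multiplies the $u_t$ by $\lambda^\beta$.

We give second names to some of the blocks:

$$\begin{aligned}
(s_0,\dots,s_{m+\varepsilon})&=(u_0,\dots,u_{\varepsilon-1},\ w_0,\dots,w_m),\\
(\hat s_0,\dots,\hat s_{m+\nu})&=(\hat w_0,\dots,\hat w_{\nu-1},\ \hat u_0,\dots,\hat u_m).
\end{aligned}$$

Define $P,Q\in R^{n\times n}$ by listing the blocks of $Pz$ and $Q\hat z$ in order:

| | Blocks of $Pz$ | Blocks of $Q\hat z$ |
|---|---|---|
| (i) | $s_0,\ s_1$ | $\hat s_0,\ \hat s_1$ |
| (ii) | $s_t-\lambda s_{t-1}\quad(2\le t\le m+\varepsilon)$ | $\hat s_t-\lambda\hat s_{t-1}\quad(2\le t\le m+\nu)$ |
| (iii) | $u_t-s_t\quad(\varepsilon\le t\le m)$ | $\hat w_t-\hat s_t\quad(\nu\le t\le m)$ |
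| (iv) | $x-\sum_tX_ts_t$ | $\hat x-\sum_tX_t\hat s_t$ |
| (v) | $y-\sum_tX_tw_{t+\varepsilon+1}$ | $\hat y-\lambda^{\varepsilon+1}\hat x$ |

The chains in (ii) are those of a companion linearization [8].

If the variables are ordered as $s_0,\dots,s_{m+\varepsilon},u_\varepsilon,\dots,u_m,x,y$, then $P$ is unit lower triangular. The same holds for $Q$ with the order $\hat s_0,\dots,\hat s_{m+\nu},\hat w_\nu,\dots,\hat w_m,\hat x,\hat y$. Both matrices thus have determinant $\pm1$, and

$$A=QDP^{-1}\tag{7}$$

is a matrix polynomial with Smith form $D$. All columns of $P$ and $Q$ have degree at most 1, except the two columns of $Q$ that belong to $\hat x$.

**Proposition 5.** *If $C\in L^{k\times2}$ and $XC$ is unimodular, then $A$ has a linear Smith pair over $L$.*

*Proof.* For each column $c$ of $C$, define $z$ by

$$u_t=\lambda^tc,\qquad w_t=\lambda^{t+\varepsilon}c,\qquad x=Xc,\qquad y=\lambda^{2\varepsilon+1}Xc.$$

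Then $\hat z=\lambda^{-\varepsilon}Dz$ is the polynomial vector with

$$\hat u_t=\lambda^{t+\nu}c,\qquad \hat w_t=\lambda^tc,\qquad \hat x=Xc,\qquad \hat y=\lambda^{\varepsilon+1}Xc.$$

We have $s_t=\lambda^tc$ and $\hat s_t=\lambda^tc$, so the table gives

$$Pz=Q\hat z=(c;\lambda c;0;\dots;0).$$

Let $T$ be the identity matrix with its two $x$-columns replaced by the two vectors $z$. Form $\widehat T$ in the same way from the two vectors $\hat z$. Then $DT=\widehat TD$ and $\det T=\det\widehat T=\det(XC)$. Hence $V=PT$ and $E=Q\widehat T$ form a Smith pair, and all their columns have degree at most 1. ∎

Although $P^{-1}$ has large degree, the high-order terms cancel in (7).

**Proposition 6.** *The degree of $A$ is at most $2\varepsilon+1$.*

*Proof.* Suppose $Pz$ is constant, and put $\hat z=Dz$. We must bound the degree of $Q\hat z$. Write $f\approx_jg$ when $\deg(f-g)\le j$.

Extend the sequence $s_t$ by $s_t=\lambda s_{t-1}$ for $t>m+\varepsilon$. Every difference $s_t-\lambda s_{t-1}$ with $t\ge1$ has degree at most 1. Telescoping, and using block (iv) of $Pz$, we get

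$$\deg s_t\le t,\qquad \lambda^js_t\approx_js_{t+j},\qquad \lambda^jx\approx_j\sum_tX_ts_{t+j}\qquad(j\ge0).\tag{8}$$

Since $u_t\approx_0s_t$, we have $\hat u_t=\lambda^\beta u_t\approx_\beta s_{t+\beta}$. Also $\hat w_t=s_{t+\varepsilon}$. Therefore $\hat s_t\approx_\beta s_{t+\varepsilon}$ for every $t$.

It follows that blocks (i) and (iii) of $Q\hat z$ have degree at most $\beta$, and blocks (ii) have degree at most $\beta+1$. Taking $j=\varepsilon$ in (8) bounds the degree of block (iv) by $\beta$. Block (v) equals $y-\lambda^{2\varepsilon+1}x$, where $y\approx_0\sum_tX_ts_{t+2\varepsilon+1}$, so (8) bounds its degree by $2\varepsilon+1$. As $\beta<2\varepsilon$, the result follows. ∎

### 3.3. From Multipliers to Solutions (Step 3)

A Smith pair need not have the shape used in Proposition 5. The degree bounds nevertheless force two rows of $Q^{-1}E$ into that shape.

**Proposition 7.** *Let $(V,E)$ be a Smith pair for $A$ over $L$ of degrees at most $(\nu,\varepsilon)$. Let $C$ consist of the first $k$ rows of the two columns of $E$ that correspond to the invariant factor $\lambda^\varepsilon$. Then $\deg C<\nu$ and $XC$ is unimodular.*

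*Proof.* Take corresponding columns $z$ of $P^{-1}V$ and $\hat z$ of $Q^{-1}E$, with invariant factor $\lambda^\alpha$. These are polynomial vectors, and

$$Dz=\lambda^\alpha\hat z,\qquad \deg Pz\le\nu,\qquad \deg Q\hat z\le\varepsilon.$$

By induction from blocks (i) and (ii), $\deg s_t\le\nu+t-1$ and $\deg\hat s_t\le\varepsilon+t-1$ for $t\ge1$. Since $w_0=s_\varepsilon$ and $\hat u_0=\hat s_\nu$,

$$\deg w_0<\beta,\qquad \deg\hat u_0<\beta.\tag{9}$$

Suppose first that $\alpha=\varepsilon$ or $\alpha=\beta$. Then $w_t=\lambda^\alpha\hat w_t$ and $y=\lambda^\alpha\hat y$. The vectors

$$w_t-\lambda w_{t-1}\quad(1\le t\le m),\qquad y-\sum_tX_tw_{t+\varepsilon+1}$$

are blocks of $Pz$. They are divisible by $\lambda^\alpha$ and have degree at most $\nu<\alpha$, so they vanish. With $c=\hat w_0$, this gives $\hat w_t=\lambda^tc$ and $\hat y=\lambda^{\varepsilon+1}Xc$. Block (v) of $Q\hat z$ is now $\lambda^{\varepsilon+1}(Xc-\hat x)$. Its degree is at most $\varepsilon$, so

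$$\hat x=Xc.$$

By (9), $\deg c<\beta-\alpha$. Thus $\deg c<\nu$ when $\alpha=\varepsilon$, and $\hat x=0$ when $\alpha=\beta$.

Suppose next that $\alpha=0$. Then each $\hat u_t$ is divisible by $\lambda^\beta$, and (9) forces $\hat u_0=0$. The differences $\hat u_t-\lambda\hat u_{t-1}$ are blocks of $Q\hat z$ and have degree at most $\varepsilon<\beta$, so they vanish too. Hence $\hat s_t=0$ for $t\ge\nu$.

Blocks (iii) of $Q\hat z$ now show that $w_t=\hat w_t$ has degree at most $\varepsilon$ for $t\ge\nu$. Block (v) of $Pz$ involves only these $w_t$, so $\hat y=y$ has degree at most $\varepsilon$. Finally, block (v) of $Q\hat z$ gives $\deg(\lambda^{\varepsilon+1}\hat x)\le\varepsilon$. Therefore $\hat x=0$.

The two $\hat x$-rows of $Q^{-1}E$ thus vanish outside the two columns with $\alpha=\varepsilon$. In those columns they equal $XC$, because $c=\hat s_0$ is the first block of $Q\hat z$. Expanding along these rows shows that $\det(XC)$ divides $\det(Q^{-1}E)$, which is a nonzero constant. ∎

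*Proof of Theorem 3.* Define $A$ by (7). Its size is $n=O(\beta r^4)$, and Proposition 6 bounds its degree. Propositions 4 and 5 show that condition 1 implies condition 2, which plainly implies condition 3. Propositions 7 and 4 show that condition 3 implies condition 1.

Constructing $A$ takes one nullspace computation, the inversion of a unit triangular polynomial matrix, and matrix multiplication. A solution is recovered from $C(0)$ by the linear algebra in the proof of Proposition 4. Both tasks take polynomial time. If $X$ has integer coefficients, so do $P^{-1}$, $Q^{-1}$ and $A$. ∎

**Remark 8.** By (3), the matrix $A^*=\lambda^\beta A^{-1}$ has the same properties with the bounds on $V$ and $E$ exchanged. So for any two distinct positive integers $\nu$ and $\varepsilon$, the three conditions are equivalent for a matrix of spread $\nu+\varepsilon$ whose determinant is a power of $\lambda$ up to sign. The statements about running time and integer coefficients also carry over.

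**Remark 9.** Let $\Sigma$ express $\zeta^5-\zeta-1=0$, an irreducible equation with Galois group $S_5$. The resulting integer matrix has a linear Smith pair over $\mathbb R$. It has no Smith pair of degrees at most $(\nu,\varepsilon)$ whose coefficients can all be written in radicals.

## 4. Comparison with Polynomial-Time Algorithms

We now show that the example lies exactly at the limit of what can be computed efficiently. Throughout this section $K=\mathbb Q$.

### 4.1. What Can Be Achieved

The algorithm follows the plan of [16]: solve a problem at each irreducible factor, combine the answers, and remove extraneous zeros by triangularization. The use of the Hermite form to control the size of the result in the last step appears, for integer matrices, in [3].

**Theorem 10.** *There is a deterministic algorithm that takes a regular rational matrix polynomial $A$ of spread $\beta\ge1$ and integers $\nu,\varepsilon\ge0$, and does one of the following:*

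1. *It returns a Smith pair over $\mathbb Q$ of degrees at most $(\nu,\varepsilon+\beta-1)$.*
2. *It correctly reports that no Smith pair of degrees at most $(\nu,\varepsilon)$ exists over any extension of $\mathbb Q$.*

*Its running time is polynomial in $\nu+\varepsilon$ and the length of $A$.*

*Proof.* Compute $D$ and the distinct monic irreducible factors $p_1,\dots,p_l$ of $d_n$. By linear algebra over $\mathbb Q$, compute a basis of each space

$$S_i=\{v\in R^n:\ \deg v\le\nu,\ \ Av=d_ie\ \text{ for some }e\in R^n\text{ with }\deg e\le\varepsilon\}.$$

A *selection* is a matrix whose $i$th column is one of the basis vectors of $S_i$, for every $i$. Suppose a Smith pair $(V,E)$ of degrees at most $(\nu,\varepsilon)$ exists over $L$. Column $i$ of $V$ lies in the $L$-span of $S_i$, so $\det V$ is an $L$-linear combination of determinants of selections. Since $\det V$ is a nonzero constant, for each $j$ some selection $B_j$ has $p_j\nmid\det B_j$. We find such a selection by matroid intersection over $R/p_jR$. If there is none for some $j$, we make the second report.

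Let $\ell_1,\dots,\ell_l$ be the Lagrange polynomials for the nodes $1,\dots,l$, and put $B(\tau)=\sum_j\ell_j(\tau)B_j$. Modulo $p_j$, the determinant of $B(\tau)$ is a polynomial in $\tau$ of degree at most $n(l-1)$ that is nonzero at $\tau=j$. Hence some $\tau\in\{1,\dots,nl^2\}$ gives a matrix $B$ whose determinant is coprime to $d_n$. Column $i$ of $B$ lies in $S_i$. Thus $\deg B\le\nu$, and $G=ABD^{-1}$ is polynomial of degree at most $\varepsilon$.

Compute the Hermite factorization $B=VH$. Write $H=(I+N)\Lambda$, where $\Lambda$ is the diagonal of $H$. Then $N$ is strictly lower triangular and has negative degree, and

$$H^{-1}=\Lambda^{-1}(I-N+N^2-\cdots).$$

So $H^{-1}$ is lower triangular, with degree at most $0$ on the diagonal and at most $-1$ below it. In particular $V=BH^{-1}$ has degree at most $\nu$. Put

$$E=AVD^{-1}=G\,(DH^{-1}D^{-1}).$$

The nonzero entries of the last factor are $(d_j/d_i)(H^{-1})_{ji}$ with $j\ge i$. They have degree at most $\beta-1$, so $\deg E\le\varepsilon+\beta-1$.

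The two expressions for $E$ show that $d_nE$ and $(\det H)E$ are polynomial. Since $d_n$ and $\det H$ are coprime, $E$ is polynomial. Its determinant $\det A\,\det V/\det D$ is a nonzero constant. Each stage takes polynomial time by Section 2.2. ∎

**Remark 11.** The degree of one multiplier can be minimized exactly. With $\varepsilon=\nu+\deg A$ the bound on $E$ imposes nothing, so we may run the algorithm for $\nu=0,1,\dots$ until it returns a pair. This takes polynomial time, since multipliers of polynomially bounded degree exist [15].

### 4.2. What Cannot Be Achieved

**Theorem 12.** *Fix distinct positive integers $\nu$ and $\varepsilon$. There are a constant $c>0$ and infinitely many integer matrix polynomials $A$ of spread $\nu+\varepsilon$ with the following properties. Up to sign, $\det A$ is a power of $\lambda$. The matrix $A$ has a linear Smith pair over $\mathbb Q$. Every Smith pair over $\mathbb Q$ of degrees at most $(\nu,\varepsilon)$ has length at least $2^{N^c}$, where $N$ is the length of $A$.*

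*Proof.* For $r\ge3$, apply Theorem 3 or Remark 8 to the forms

$$\zeta_1\zeta_r-2\zeta_r^2,\qquad \zeta_{i+1}\zeta_r-\zeta_i^2\quad(1\le i\le r-2).$$

This system has exactly one solution, and in it $\zeta_{r-1}=2^{2^{r-2}}$. The length of $A$ is $N\le r^{O(1)}$. From a pair of length $S$ and degrees at most $(\nu,\varepsilon)$, the solution can be written down in time $(N+S)^{O(1)}$. Hence $N+S\ge2^{\Omega(r)}$, which proves the claim for all large $r$. ∎

Taking $(\nu,\varepsilon)=(1,\beta-1)$ shows that the excess $\beta-1$ in Theorem 10 is optimal for every $\beta\ge3$.

Nor can the excess be avoided by sharing it between the two multipliers. Fix an odd $\beta\ge3$, and consider the matrices of spread $\beta$ that have a linear Smith pair over $\mathbb Q$. Positive bounds with $\nu+\varepsilon\le\beta$ can be enlarged to distinct bounds with sum $\beta$, so no polynomial-time algorithm guarantees them. Theorem 10 guarantees $(1,\beta)$. The least sum of two positive bounds that can be guaranteed is therefore exactly $\beta+1$.

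For a comparison with [16], take $\varepsilon=\nu+1$ in Theorem 3. Then $\beta=2\nu+1$ and $\deg A\le2\nu+3$. By (2), the algorithm of Wilkening and Yu returns a pair of degrees at most $(2\nu,2\nu+3)$. Halving both bounds would give degrees at most $(\nu,\nu+1)$, which Theorem 12 rules out for every polynomial-time algorithm.

The problem remains hard if we ask only whether a pair exists.

**Corollary 13.** *Fix positive integers $\nu,\varepsilon$ and a field $L\supseteq\mathbb Q$. Deciding whether a regular rational matrix polynomial has a Smith pair over $L$ of degrees at most $(\nu,\varepsilon)$ is polynomial-time equivalent to deciding whether a rational quadratic system has a solution in $L$.*

*Proof.* In one direction, apply Theorem 3 with the bounds $(\nu,\nu+\varepsilon)$. The condition to be decided lies between conditions 2 and 3 of that theorem.

In the other direction, compute $D$ and compare coefficients in $AV=ED$ and $VV'=EE'=I$. Here $V,E,V',E'$ are unknown matrices of degrees at most $\nu$, $\varepsilon$, $(n-1)\nu$, $(n-1)\varepsilon$. This gives polynomially many equations of degree at most 2. ∎

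For $L=\mathbb R$ the problem is complete for the existential theory of the reals. For $L=\mathbb Q$, the preprint [13] proves that no algorithm decides whether an integer polynomial in several variables has a rational zero. This also follows from the Diophantine definition of $\mathbb Z$ in $\mathbb Q$ in the preprint [2]. Only our statements about computability depend on these two papers.

**Corollary 14.** *Assume the undecidability theorem of [2, 13], and fix $1\le\nu<\varepsilon$. Among integer matrix polynomials of spread $\nu+\varepsilon$ and degree at most $2\varepsilon+1$, no algorithm separates those with a linear Smith pair over $\mathbb Q$ from those with no rational Smith pair of degrees at most $(\nu,\varepsilon)$. For matrices of the first kind, no computable function of the input bounds the length of the shortest rational pair of degrees at most $(\nu,\varepsilon)$.*

*Proof.* By Theorem 3, a separating algorithm would decide the rational solvability of quadratic systems. A computable bound would give a separating algorithm by exhaustive search. ∎

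The choice $(\nu,\varepsilon)=(1,2)$ shows that this already happens for matrices of degree at most 5 whose invariant factors are $1$, $\lambda^2$ and $\lambda^3$.

## 5. Discussion

The two halves of the argument locate the difficulty in one step of the local approach. Whenever a Smith pair of degrees at most $(\nu,\varepsilon)$ exists, the proof of Theorem 10 finds matrices $B$ and $G$ within the same bounds, with $AB=GD$. They give a local Smith form at every irreducible factor at once. What remains is to remove the extraneous zeros of $\det B$, which is Step 3 of [16]. This takes polynomial time if $\deg E$ may grow by $\beta-1$. For $\beta\ge3$, doing it with less growth, while keeping the bound on $V$, can require solving an arbitrary polynomial system.

Some cases are not settled here. Proposition 7 uses the strict inequality $\nu<\varepsilon$, so we do not treat the bounds $(\beta/2,\beta/2)$ for even $\beta$. In particular, we do not know whether the excess in Theorem 10 is needed when $\beta=2$. For matrices with linear multipliers, Theorem 10 and (3) reach $(1,\beta)$ and $(\beta,1)$, but we do not know which other bounds with sum $\beta+1$ can be reached. Finally, the order $n$ of our matrices grows with the system being encoded, so the lower bounds do not apply to a fixed order.

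## Appendix A. Alternative Pairs of Multipliers

The Smith form is also written $A=EDF$ or $UAV=D$, with $F=V^{-1}$ and $U=E^{-1}$. A different construction shows that exact minimization is hard for these pairs as well. We make no claim of a sharp approximation threshold for them.

**Theorem 15.** *Let $\Sigma$ be a quadratic system in $r$ variables over a field $K$ of characteristic other than 2, and put $d=21r^3$. There is a monic $2d\times2d$ matrix polynomial $A$ of degree $d$, with Smith form $D$, such that the following are equivalent for every field $L\supseteq K$:*

1. *$\Sigma$ has a solution in $L$.*
2. *$A=EDF$ for unimodular $E,F$ over $L[\lambda]$ of degree at most $d$.*
3. *$UAV=D$ for unimodular $U,V$ over $L[\lambda]$ of degree at most $d$.*

*For $K=\mathbb Q$, the matrix $A$ can be computed in polynomial time.*

*Proof.* Put $p=\lambda^d$ and $t_i=7r^3+i+2ri^2$ for $1\le i\le r$. This is a variant of the Sidon sets of Erdős and Turán [6]. We have $d/3<t_i<d/2$. The sum $t_i+t_j$ determines $i+j$ by its residue modulo $2r$, and then determines $i^2+j^2$. So these sums are distinct for $i\le j$.

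Let $\mathcal P$ be the space of polynomials $\zeta_r-\sum_i\zeta_i\lambda^{t_i}$ with $\zeta\in K^r$. To a polynomial $h=\sum_{t<d}h^{(t)}\lambda^t$, attach the symmetric matrix with entries $Z_{ii}=h^{(2t_i)}$ and $Z_{ij}=\frac12h^{(t_i+t_j)}$ for $i\ne j$. Let $\mathcal H$ be the space of those $h$ whose matrix lies in $\mathcal Z$.

An element of $\mathcal P$ that is invertible modulo $p$ can be scaled to $1-\sigma$, where $\sigma=\sum_i\zeta_i\lambda^{t_i}$ and $\zeta_r=1$. Its inverse modulo $p$ is $1+\sigma+\sigma^2$, whose matrix is $\zeta\zeta^T$. By (4), $\Sigma$ is solvable in $L$ exactly when $gh\equiv1\pmod p$ for some $g\in\mathcal P$ and $h\in\mathcal H$ over $L$.

Choose spanning lists $g_1,\dots,g_d$ of $\mathcal P$ and $h_1,\dots,h_d$ of $\mathcal H$, padding with zeros. Let $G_{ij}$ be the remainder of $g_ih_j$ modulo $p$. Then

$$\Sigma\text{ is solvable in }L\iff c^TGc'=1\ \text{ for some }c,c'\in L^d.\tag{10}$$

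All $2\times2$ minors of $G$ are divisible by $p$. Also $G(0)\ne0$, since $1\in\mathcal H$ and some $g_i(0)\ne0$. Define

$$A=\begin{pmatrix}pI&G\\0&pI\end{pmatrix}.$$

The entries of $A$ have no common factor, so $d_1=1$. With $J=\operatorname{diag}[I,-I]$ we have $p^2A^{-1}=JAJ$. In particular $\deg A^{-1}=-d$.

Suppose condition 2 holds. Let $e$ be the first column of $E$ and $f$ the first row of $F$. Since $d_1=1$, the vectors $A^{-1}e$ and $fA^{-1}$ are polynomial, and $fA^{-1}e=1$. Both vectors have degree at most $0$, so they are constant. Reducing $(fA^{-1})A(A^{-1}e)=1$ modulo $p$ gives the right side of (10). Thus condition 1 holds.

Suppose condition 1 holds, and take $c,c'$ as in (10). Choose invertible constant matrices $M_1$ with first row $c^T$ and $M_2$ with first column $c'$. Conjugating $A$ by $\operatorname{diag}[M_1,M_2^{-1}]$ replaces $G$ with $M_1GM_2$, so we may assume that $G_{11}=1$. The condition on the minors then gives

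$$G=\begin{pmatrix}1&h^T\\ g&gh^T+pW\end{pmatrix},$$

where the vectors $g,h$ and the matrix $W$ have degree less than $d$. Direct multiplication shows that

$$A=\begin{pmatrix}1&0&0&0\\ g&I&0&0\\ p&0&-h^T&-1\\ 0&0&I&0\end{pmatrix}
\begin{pmatrix}1&&&\\ &pI&&\\ &&pI&\\ &&&p^2\end{pmatrix}
\begin{pmatrix}p&0&1&h^T\\ -g&I&0&W\\ 0&0&0&I\\ 1&0&0&0\end{pmatrix},$$

with identity blocks of order $d-1$. The middle factor is in Smith form and has the same determinant as $A$. The outer factors are therefore unimodular, and condition 2 holds.

Finally, $UAV=D$ is equivalent to $JAJ=V(p^2D^{-1})U$. Let $\Pi$ be the permutation matrix that reverses the coordinates. Uniqueness of the Smith form gives $p^2D^{-1}=\Pi D\Pi$. Hence $UAV=D$ if and only if $A=(JV\Pi)\,D\,(\Pi UJ)$, so conditions 2 and 3 are equivalent. ∎
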